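\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\eqd}{\stackrel{\textnormal{d}}{=}}
\newcommand{\qhp}{\widehat{q}^{\,+}}
\newcommand{\qhm}{\widehat{q}^{\,-}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\mut}{\widetilde{\mu}}

\title{A rank proof of the jackknife+ coverage guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the theorem of \citet{barber2021} that, for exchangeable data, the jackknife+ interval covers the test response with probability at least $1-2\alpha$. The standard proof bounds the number of ``strange'' points in a tournament by double counting, and then transfers this bound to the test point by permutation invariance. We instead line up the data points with as few upsets as possible, and look only at the test point. Its place in the line is uniformly distributed, and it beats at most half of the points ahead of it, since otherwise moving it to the front would improve the line. The theorem follows. The proof relies on no outside results, and it does not need the original assumption that the regression algorithm is symmetric. It also applies to $K$-fold CV+.
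\end{abstract}

\section{Introduction}\label{sec:intro}

Consider exchangeable data points $Z_i=(X_i,Y_i)\in\R^d\times\R$, $i=1,\dots,n+1$, of which the first $n$ are available for training and the last is a test point. From the training data and $X_{n+1}$, we wish to build an interval that misses $Y_{n+1}$ with probability about $\alpha$, whatever the distribution of the data may be.

If a regression function has been fitted in advance on separate data, then calibrating such an interval is a matter of ranks. Line up the $n+1$ points in decreasing order of absolute residual, breaking ties at random. The test point is equally likely to be in any place, and the usual holdout interval can miss only if it is in one of the first $\alpha(n+1)$ places.

The jackknife+ of \citet{barber2021} needs no separate data, and their main theorem bounds its probability of missing by $2\alpha$. Here the rank argument appears to break down. Each pair of points is compared under its own fitted model, so the comparisons may form cycles, and then no line agrees with all of them.

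In this paper, we show that the rank argument works anyway: it is enough to take a line that disagrees with as few comparisons as possible. The jackknife+ can then miss only if the test point is in one of the first $2\alpha(n+1)$ places, and this is checked by moving a single point.

\subsection{Background}

The pairwise comparisons that we use come from \citet[Appendix A]{vovk2015} and \citet{barber2021}. The latter authors observe that an uncovered test point must win most of its comparisons, and we reuse this observation in Step 3 below. They then bound the number of points that win so often, by a double count in the manner of \citet{landau1953}. The later proofs that we know of also proceed by counting. \citet[Section 6.2]{angelopoulos2024} isolate the count as a tournament lemma, \citet{barber2023} use a weighted version, and \citet{bhattacharyya2026} extend the argument to approximations of full conformal prediction. \citet{gasparin2026} uses counting to prove a stronger statement in the decreasing convex order, and recovers the coverage guarantee from a result of \citet{wang2024}.

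Both of the devices that we use instead are classical. Choosing the test index at random is a standard way to express exchangeability in conformal prediction \citep{vovk2005}. Orderings with the fewest inconsistencies go back to \citet{slater1961} and are known as Slater orders or median orders; see \citet{charon1996} for a survey. The move in Step 2 is the usual proof of their \emph{feedback property}, which \citet{havet2000} applied to problems on tournaments. Our contribution is to use these devices to prove the jackknife+ guarantee, which to our knowledge has not been done before.

\subsection{Notation}

Fix $n\geq 2$ and $\alpha\in[0,1]$. Given real numbers $v_1,\dots,v_n$, write $v_{(1)}\leq\dots\leq v_{(n)}$ for their sorted values, with $v_{(0)}=-\infty$ and $v_{(n+1)}=+\infty$, and set
\[
\qhp_{n,\alpha}\{v_i\}=v_{(\lceil(1-\alpha)(n+1)\rceil)},\qquad
\qhm_{n,\alpha}\{v_i\}=-\qhp_{n,\alpha}\{-v_i\}.
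\]
Thus a real number above $\qhp_{n,\alpha}\{v_i\}$ is above at least $(1-\alpha)(n+1)$ of the $v_i$, and a real number below $\qhm_{n,\alpha}\{v_i\}$ is below at least that many.

A regression algorithm $\alg$ is any measurable rule that takes a finite sequence of data points and returns a function $\R^d\to\R$. It is called symmetric if its output does not depend on the order of the sequence. Whenever we delete points from a sequence, the remaining points keep their order.

\section{The jackknife+}\label{sec:jackknife+}

Let $\muh_{-i}$ be the output of $\alg$ on $Z_1,\dots,Z_n$ with $Z_i$ deleted, and let $R_i=|Y_i-\muh_{-i}(X_i)|$. \citet{barber2021} define
\[
\Ch^{\textnormal{jackknife+}}_{n,\alpha}(X_{n+1})=
\Big[\qhm_{n,\alpha}\big\{\muh_{-i}(X_{n+1})-R_i\big\},\
\qhp_{n,\alpha}\big\{\muh_{-i}(X_{n+1})+R_i\big\}\Big].
\]

\subsection{Assumption-free guarantee}

The following result is proved in Section~\ref{sec:proof}.

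\begin{theorem}\label{thm:main}
If $Z_1,\dots,Z_{n+1}$ are exchangeable, then for every regression algorithm $\alg$,
\[
\PP{Y_{n+1}\in\Ch^{\textnormal{jackknife+}}_{n,\alpha}(X_{n+1})}\geq 1-2\alpha.
\]
\end{theorem}

\noindent For symmetric $\alg$, this is Theorem 1 of \citet{barber2021}, in its general form for exchangeable data. The statement above also allows, for example, one pass of gradient descent through the data in the order given. We have not seen it noted that the unmodified jackknife+ needs no symmetry.\footnote{Two related results concern other procedures. \citet{barber2023} modify the jackknife+ by a random swap in order to handle algorithms that receive a fixed tag for each index; such tagged algorithms are outside our setting. \citet{tibshirani2026} point out that full conformal prediction needs no symmetry when it is run as a permutation test over all orderings.}

\subsection{Extension to CV+}

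Now let $n=Km$ with $K\geq 2$, and cut the training sequence into $K$ consecutive folds of length $m$. (For symmetric $\alg$, any fixed partition into equal folds reduces to this one by relabeling.) The CV+ interval $\Ch^{\textnormal{CV+}}_{n,K,\alpha}(X_{n+1})$ is given by the same formulas as the jackknife+, except that $\muh_{-i}$ is fitted with the entire fold of $Z_i$ deleted. Our argument also recovers Theorem 4(b) of \citet{barber2021}, as we show in Appendix~\ref{sec:appendix}.

\begin{theorem}\label{thm:cv}
If $Z_1,\dots,Z_{n+1}$ extend to an exchangeable sequence $Z_1,\dots,Z_{n+m}$, as i.i.d.~data always do, then for every regression algorithm $\alg$,
\[
\PP{Y_{n+1}\in\Ch^{\textnormal{CV+}}_{n,K,\alpha}(X_{n+1})}\geq 1-2\alpha-\frac{1-K/n}{K+1}.
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For distinct $i,j\in\{1,\dots,n+1\}$, let $\mut_{\{i,j\}}$ be the output of $\alg$ on $Z_1,\dots,Z_{n+1}$ with $Z_i$ and $Z_j$ deleted. Say that $j$ \emph{beats} $i$ if
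\[
\big|Y_j-\mut_{\{i,j\}}(X_j)\big|>\big|Y_i-\mut_{\{i,j\}}(X_i)\big|.
\]
Two points cannot beat each other. When the indices $1,\dots,n+1$ are placed in a line, call a pair an \emph{upset} if the point farther back beats the point ahead. Fix a line with the fewest upsets (say, the lexicographically first one).

\paragraph{Step 1: the test point has a uniform place}
Draw $J$ uniformly from $\{1,\dots,n+1\}$, independently of the data. Run the jackknife+ with $Z_J$ as the test point and the other points, in their original order, as the training data. By exchangeability, this does not change the coverage probability. Since $J$ is independent of the line, the number $U$ of points ahead of $J$ is uniform on $\{0,\dots,n\}$.

\paragraph{Step 2: moving the test point to the front}
Suppose that $J$ beats $b$ of the $U$ points ahead of it. Moving $J$ to the front of the line would remove $b$ upsets and create at most $U-b$, so $b\leq U-b$ by minimality. Hence there are at least $U/2$ training points that $J$ does not beat.

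\paragraph{Step 3: returning to the interval}
The leave-one-out models in this run are $\mut_{\{i,J\}}$, with residuals $R_i=|Y_i-\mut_{\{i,J\}}(X_i)|$, for $i\neq J$. So $J$ beats $i$ exactly when $Y_J$ is above $\mut_{\{i,J\}}(X_J)+R_i$ or below $\mut_{\{i,J\}}(X_J)-R_i$. If the interval misses $Y_J$, then by the definition of its endpoints, $J$ beats at least $(1-\alpha)(n+1)$ of the $n$ training points. Step 2 then gives
\[
U/2\leq n-(1-\alpha)(n+1)=\alpha(n+1)-1.
\]
In particular $U+1\leq 2\alpha(n+1)$, and by Step 1 this has probability at most $2\alpha$.\qed

\subsection{Comparison to existing proofs}

The simplest earlier proof that we know is the counting proof of \citet[Section 6]{barber2021}; see also \citet[Section 6.2]{angelopoulos2024}. It records the comparisons in a matrix $A$, and forms the set of strange points, those with at least $(1-\alpha)(n+1)$ wins. It bounds the size $s$ of this set by counting its pairs in two ways. It then shows that every point is equally likely to be strange, because the law of $A$ is invariant under conjugation by permutation matrices $\Pi$. The two proofs share the comparisons and the reading of the endpoints in Step 3, and differ as follows.

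\begin{center}\small
\begin{tabular}{l|c|c}
 & Counting proof & Rank proof\\
\hline
Object studied & the set of all strange points & the place of the test point\\
Combinatorial step & a double count of pairs & one move of one point\\
Resulting inequality & $\binom{s}{2}\leq s\big(\alpha(n+1)-1\big)$ & $b\leq U-b$\\
Probabilistic step & $A\eqd\Pi A\Pi^\top$, then averaging & a random test index\\
Symmetry of $\alg$ & used & not used
\end{tabular}
\end{center}

The counting proof is itself short, and the gain is more in structure than in length. The one thing we add is the choice of a best line, which exists because there are finitely many lines, and which never has to be computed. Our two changes are separate: Step 2 removes the strange set and the double count, while Step 1 removes the invariance of $A$, and with it the symmetry assumption.

\section{Summary}

The guarantee for the jackknife+ follows from the same rank argument as the guarantee for the holdout method, with one extra move. When a single model makes all the comparisons, sorting by residual leaves no upsets, so $b=0$ in Step 2 and the argument gives coverage $1-\alpha$. When every pair has its own model, a best line still has $b\leq U/2$, and this is the source of the factor of 2.

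\appendix

\section{Proof for CV+ (Theorem~\ref{thm:cv})}\label{sec:appendix}

Cut $Z_1,\dots,Z_{n+m}$ into $K+1$ consecutive folds of length $m$. Say that $j$ beats $i$ if they lie in different folds and the model fitted with both folds deleted has a strictly larger absolute residual at $j$ than at $i$. Again, two points cannot beat each other. Fix the lexicographically first line with the fewest upsets.

\paragraph{Step 1: the test point has a uniform place}
Draw $J$ uniformly from $\{1,\dots,n+m\}$, independently of the data. Run CV+ with test point $Z_J$, training on the $K$ folds that do not contain $J$, in their original order. By exchangeability the coverage probability is unchanged. The number $U$ of points ahead of $J$ is uniform on $\{0,\dots,n+m-1\}$.

\paragraph{Step 2: moving the test point to the front}
Ahead of $J$, suppose that there are $b$ training points that it beats and $c$ training points that it does not. There are also at most $m-1$ points from its own fold, and these never form an upset with $J$. Moving $J$ to the front would remove $b$ upsets and create at most $c$. Hence $b\leq c$, and $U\leq 2c+m-1$.

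\paragraph{Step 3: returning to the interval}
As in Section~\ref{sec:proof}, if the interval misses $Y_J$, then $J$ beats at least $(1-\alpha)(n+1)$ of the $n$ training points, so $c\leq\alpha(n+1)-1$. Therefore
\[
U+1\leq 2\alpha(n+1)+m-2\leq 2\alpha(n+m)+(m-1).
\]
By Step 1, this has probability at most $2\alpha+\frac{m-1}{n+m}=2\alpha+\frac{1-K/n}{K+1}$.\qed

\end{document}
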